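# A fourth-root law for convergence diagnostics of stochastic gradient descent with constant learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent with constant learning rate eventually becomes stationary. We ask how much longer it takes to *know* this from the iterates. For convex losses in dimension $p$, with isotropic Gaussian gradient noise and a small learning rate, the answer is a factor $p^{1/4}$, up to logarithms. We construct a diagnostic from inner products of gradients aggregated over blocks of a single run. It needs no lower bound on curvature and no bound on the distance to the optimum. It certifies stationarity in total variation, and it stops within $p^{1/4}$ mixing times, up to logarithmic factors. For quadratic loss with Hessian $H$ and learning rate $\gamma$, every valid diagnostic needs of order $\gamma^{-1}(\operatorname{tr}H^{-4})^{1/4}$ iterations, even when the run starts at the optimum. Our diagnostic attains this bound for every $H$, again up to logarithms. The results also give a rigorous single-run diagnostic for log-concave Langevin sampling.

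## 1 Introduction

Consider the problem of finding $\theta_\star=\arg\min_{\theta\in\mathbb R^p}f(\theta)$, where $f$ is a convex expected loss. Stochastic gradient descent (SGD) with learning rate $\gamma$ follows noisy gradients of $f$. We study the additive noise model
$$
\theta_n=\theta_{n-1}-\gamma\{\nabla f(\theta_{n-1})+\sigma\varepsilon_n\},\qquad \varepsilon_n\overset{\text{iid}}{\sim}\mathcal N_p(0,I).\tag{1}
$$
The iterates form a Markov chain. After a transient phase, their law settles at a stationary law $\pi$, and further steps no longer improve the current iterate. A convergence diagnostic tries to recognize this from the run itself.

Chee and Toulis (2018) proposed such a diagnostic and raised two questions. One concerns the validity and power of the test. The other is whether the starting point has been forgotten once the test is activated at time $\tau$; they examined this numerically through the iterate $\theta_{2\tau}$. In this paper we ask these questions of all diagnostics at once. Can any rule guarantee, for an unknown convex $f$, that $\theta_{2\tau}$ is essentially a fresh draw from $\pi$? If so, how early can it stop?

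### 1.1 Related work and contributions

The diagnostic of Chee and Toulis follows Pflug (1990) and waits for the running sum of inner products of successive gradients to turn negative. Pesme et al. (2020) showed that noise dominates this sign on the relevant time scale, even for quadratic loss. They proposed a heuristic based on distance. Other proposals test an identity that holds at stationarity (Yaida, 2019; Lang et al., 2019), split the run in two (Sordello et al., 2019), or drive two runs with the same data (Li and Xie, 2024). Aolaritei et al. (2026) give confidence sequences for the optimization error under strong convexity. None of these results certifies the law of the iterate uniformly over convex losses.

For general Markov chains, detecting stationarity can be impossible or computationally hard (Asmussen et al., 1992; Bhatnagar et al., 2011). For finite reversible chains the mixing time can be estimated from one path, but the required length grows at least linearly with the number of states (Hsu et al., 2019).

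We use several ideas from elsewhere. Cross inner products are a standard device in high-dimensional testing (Chen and Qin, 2010). Our lower bound uses the second moment method (Ingster and Suslina, 2003). Lemma 2 is a variant, restricted to a subspace, of a convolution inequality of Courtade (2020, Theorem 3). We combine it with a random decomposition of the law of the iterate. This is modeled on the way Klartag (2023) combines his improved Lichnerowicz inequality with the stochastic localization of Eldan (2013). Those results concern log-concave measures, whereas the laws of SGD iterates need not be log-concave.

#### 1.1.1 Overview of results and contributions

In Section 2 we define validity and present the diagnostic. We prove that it is valid without any assumption of strong convexity (Theorem 1), and that it stops within $p^{1/4}$ mixing times, up to logarithms (Theorem 2). In Section 3 we determine the detection time of every quadratic loss, up to logarithms (Theorems 3 and 4). This shows that the exponent $1/4$ is optimal. Section 4 treats split runs and Langevin sampling. Proofs are in the appendices.

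## 2 Convergence diagnostic

Let $\mathcal F_L$ be the class of infinitely differentiable convex functions that have a unique minimizer and satisfy $\operatorname{tr}\nabla^2f\le L$ everywhere. We assume throughout that $\gamma L\le1/2$ and $0<\delta\le1/5$. The transition kernel $Q$ of (1) then has a unique stationary law $\pi$.

A *diagnostic* is a stopping time $\tau$ of the iterates, possibly randomized. It may use $p,\gamma,\sigma,L$ and $\delta$. Note that the iterates determine the stochastic gradients.

**Definition.** A diagnostic is *$\delta$-valid* if, for every $f\in\mathcal F_L$ and every $\theta_0$,
$$
\mathbb P\big(\tau<\infty\ \text{ and }\ \|Q^\tau(\theta_\tau,\cdot)-\pi\|_{\rm TV}>\delta\big)\le\delta.\tag{2}
$$

Given the history up to $\tau$, the iterate $\theta_{2\tau}$ has law $Q^\tau(\theta_\tau,\cdot)$. Thus (2) says that $\theta_{2\tau}$ is nearly stationary and nearly independent of that history.

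### 2.1 Block diagnostic

Let $\Lambda=\lceil K_0\log(2p)/\delta\rceil$, where $K_0$ is a large absolute constant. For a window length $w$, put
$$
b=\Lambda^{32},\qquad h=4bw,\qquad r=\Lambda^4h,\qquad R=3\Lambda^2r.
$$
A *check* started at iteration $n$ uses the next $h$ iterations. It computes
$$
M_k=\frac1{\gamma\sigma w}\sum_{i=1}^w\theta_{n+(2k-1)w+i}\quad(1\le k\le2b),\qquad A_j=M_{2j}-M_{2j-1}\quad(1\le j\le b).
$$
Each $A_j$ is a weighted sum of the stochastic gradients in one block. The check *passes* if
$$
\max_{i<j}|A_i^\top A_j|\le w/b\qquad\text{and}\qquad\|\theta_{n+2w}-\theta_{n+w}\|^2\le\gamma^2\sigma^2pw.\tag{3}
$$
The first condition is Pflug's inner product with two changes: it compares blocks, and it uses magnitude instead of sign. The second condition excludes gross movement.

> **Algorithm 1.** Block diagnostic.
>
> **Input:** the iterates of (1), and $p,\gamma,\sigma,\delta$. **Output:** an iteration $\tau$.
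>
> For $k=1,2,\ldots$:
> 1. Set $w=2^k\Lambda^{80}p$ and let SGD run for $\Lambda^4r$ iterations.
> 2. Draw $N$ uniformly from $\{1,\ldots,2k^2\Lambda^{24}\}$.
> 3. Perform $N$ *rounds*. In each, wait a number of iterations drawn uniformly from $\{0,\ldots,R-1\}$, then perform a check.
> 4. If all $N$ checks passed, return the current iteration.

**Theorem 1.** *If $\gamma L\le\Lambda^{-80}$, then Algorithm 1 is $\delta$-valid.*

*Remarks.* For fixed $\delta$, the condition on $\gamma$ is the familiar scaling $\gamma\lesssim1/\operatorname{tr}\nabla^2f$, tightened by a power of $\log p$. The guarantee is uniform over losses with arbitrarily flat directions and over arbitrarily distant starting points.

The difficulty is that a check watches only linear statistics of a short path, whereas (2) concerns all events. The proof has three steps.

1. If checks tend to pass, then future averages of the iterates respond weakly to the current position.
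2. We condition on the noise in the directions of large variance. This keeps the Poincaré constant of the conditional law small. By the first step, the cost of the conditioning is small compared with the speed at which that law moves.
3. A small Poincaré constant and a weak response force this speed to decay geometrically. A concentrated law that barely moves must be close to $\pi$.

To describe power, define the mixing time from the actual starting point by
$$
n_{\rm mix}=\inf\big\{n\ge2:\ \|Q^n(\theta_0,\cdot)-\pi\|_{\rm TV}\le(\delta/(pn))^{K_1}\big\}.
$$

**Theorem 2.** *There are absolute constants $K_1,K_2$ such that the following holds when $\gamma L\le\Lambda^{-80}$. For every $f\in\mathcal F_L$ and $\theta_0$, with probability at least $1-\delta$, Algorithm 1 returns*
$$
\tau\le p^{1/4}\,n_{\rm mix}\,\{\log(p\,n_{\rm mix})/\delta\}^{K_2}.
$$

*Remarks.* If $f$ is $\mu$-strongly convex, the gradient step contracts by $1-\gamma\mu$. Together with (6) below, this gives
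$$
n_{\rm mix}=O\Big(\frac1{\gamma\mu}\log\frac{p\,\{1+\|\theta_0-\theta_\star\|/(\gamma\sigma)\}}{\delta\gamma\mu}\Big).\tag{4}
$$
The diagnostic adapts to both $\mu$ and $\|\theta_0-\theta_\star\|$. We have not optimized the powers of $\Lambda$, and they are far too large for practical use. The theorems identify the polynomial dependence on dimension.

## 3 Quadratic loss model

Let $f(\theta)=\frac12(\theta-\theta_\star)^\top H(\theta-\theta_\star)$, with $H\succ0$ and $\operatorname{tr}H\le L$. Define
$$
T_H=\gamma^{-1}(\operatorname{tr}H^{-4})^{1/4}.
$$
We first consider the case $\theta_0=\theta_\star$, in which there is no initial error to remove.

**Theorem 3.** *For every such $H$ and every $\delta$-valid diagnostic, the run started at $\theta_\star$ satisfies*
$$
\mathbb P(\tau>T_H/400)\ge1/2.
$$

**Theorem 4.** *If $\gamma L\le\Lambda^{-80}$, then for every such $H$ and every $\theta_0$, with probability at least $1-\delta$, Algorithm 1 returns*
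$$
\tau\le(T_H+n_{\rm mix})\,\{\log(p(T_H+n_{\rm mix}))/\delta\}^{K_2}.
$$

*Remarks.* Let $\mu$ be the smallest eigenvalue of $H$. Since $T_H\ge1/(\gamma\mu)$, bound (4) shows that the two theorems match up to logarithms when $\theta_0=\theta_\star$. Convergence is therefore governed by the operator norm of $H^{-1}$, and its detection by the Schatten 4-norm. For $H=\mu I$ their ratio is $p^{1/4}$, so the exponent in Theorem 2 cannot be lowered.

Theorem 3 applies even to a diagnostic designed for the given $H$, and it uses validity only on quadratic losses. The proof also covers diagnostics that promise, with error probability $\delta$, only a fixed bound on the excess loss at time $\tau$.

### 3.1 Illustration

The following heuristic explains the exponent. Let $\mu_i$ be the eigenvalues of $H$ and let $t_i=1/(\gamma\mu_i)$. A direction with $t_i\ll w$ contributes variance of order $t_i^2/w$ to $A_j$. If all directions are of this kind, $A_1^\top A_2$ has size $(\sum_it_i^4)^{1/2}/w=T_H^2/w$. A single flat direction performs a random walk and contributes a term of size $w$. It becomes visible when $w$ exceeds $T_H$.

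| Spectrum of $H$ | Order of the overhead $\gamma\mu T_H$ |
|---|---|
| All eigenvalues comparable | $p^{1/4}$ |
| $\mu_i\propto i^{-\alpha}$, with $\alpha>0$ fixed | $p^{1/4}$ |
| $k$ eigenvalues equal to $\mu$, the rest at least $p^{1/4}\mu$ | $k^{1/4}$ |

## 4 Extensions and applications

### 4.1 Split runs

One may hope to save iterations by forking the run into threads with independent noise. Fix in advance a parent $a(n)<n$ for each $n$, and let
$$
\theta_n=\theta_{a(n)}-\gamma\{\nabla f(\theta_{a(n)})+\sigma\varepsilon_n\}.
$$
Now $\tau$ counts gradient evaluations. This covers parallel chains from a common start and splitting on a fixed schedule.

**Theorem 5.** *Theorem 3 holds for every such scheme.*

*Remarks.* The theorem does not cover threads that share their noise, as in Li and Xie (2024), or randomly overdispersed starting points, as in Gelman and Rubin (1992). Both designs collect information that is absent from the run itself.

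### 4.2 Langevin sampling

With $\sigma^2=2/\gamma$, recursion (1) is the unadjusted Langevin algorithm for the density proportional to $e^{-f}$. Here $\pi$ is the stationary law of the discretized chain. Whether one long run can reveal its own convergence is an old question in Markov chain Monte Carlo (Gelman and Rubin, 1992; Geyer, 1992). For log-concave targets and the step sizes of Theorem 1, it can. The worst-case overhead is $p^{1/4}$, up to logarithms.

## 5 Conclusion

In model (1), a single run of convex SGD can certify its own stationarity. The optimal delay is the fourth root of the dimension times the mixing time, and it is attained by inner products of block gradients.

The lower bound applies to any noise model that contains (1). The upper bound uses Gaussian, isotropic noise of known level, and we do not know whether it extends to general sampling noise. It would also be useful to reduce the logarithmic factors enough to calibrate the diagnostic in practice.

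## A Proofs of theorems

We write $K$ for an absolute constant that may change from line to line and does not depend on $K_0$ or $K_1$. We write $W_1,W_2$ for Wasserstein distances. The Poincaré constant $C_P(\nu)$ is the least $C$ such that $\operatorname{Var}_\nu\varphi\le C\int\|\nabla\varphi\|^2d\nu$ for all smooth $\varphi$.

Set $X_n=\theta_n/(\gamma\sigma)$ and $V(x)=f(\gamma\sigma x)/(\gamma\sigma^2)$, and keep the names $Q,\pi$. Then
$$
X_n=F(X_{n-1})+Z_n,\qquad F(x)=x-\nabla V(x),\qquad\operatorname{tr}\nabla^2V\le\kappa,
$$
with $Z_n$ standard Gaussian. We take $\kappa=\Lambda^{-80}$, except in Theorems 3 and 5, where $\kappa=1/2$.

The map $F$ is 1-Lipschitz. Hence $Q$ does not increase Wasserstein distances, and
$$
\|\nabla Q\varphi\|\le Q\|\nabla\varphi\|,\qquad C_P(\nu Q^k)\le C_P(\nu)+k.\tag{5}
$$
Any average of $X_1,\ldots,X_k$ is 1-Lipschitz in $X_0$ and $\sqrt k$-Lipschitz in $(Z_1,\ldots,Z_k)$, so Gaussian concentration applies to it.

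The Rényi divergence of order $\alpha\ge1$ between $Q^k(y,\cdot)$ and $Q^k(x,\cdot)$ is at most $\alpha\|x-y\|^2/(2k)$ (Feldman et al., 2018; Altschuler and Talwar, 2023). Orders 1 and 2 give
$$
\|Q^k(y,\cdot)-Q^k(x,\cdot)\|_{\rm TV}\le\frac{\|x-y\|}{2\sqrt k},\qquad
|Q^k\varphi(y)-Q^k\varphi(x)|^2\le\big(e^{\|x-y\|^2/k}-1\big)\operatorname{Var}_{Q^k(x,\cdot)}\varphi.\tag{6}
$$
Letting $y\to x$ gives
$$
\|\nabla Q^k\varphi(x)\|^2\le k^{-1}\operatorname{Var}_{Q^k(x,\cdot)}\varphi.\tag{7}
$$

We also have $V(F(x))\le V(x)-\frac12\|\nabla V(x)\|^2$ and $\mathbb EV(y+Z)\le V(y)+\kappa/2$. By convexity, $\|F(x)-z\|^2\le\|x-z\|^2-2\{V(F(x))-V(z)\}$. With $V_k=\mathbb EV(X_k)$, it follows that for every $z$,
$$
\mathbb E\|\nabla V(X_k)\|^2\le2(V_k-V_{k+1})+\kappa,\tag{8}
$$
$$
2\{V_{k+1}-V(z)\}\le\mathbb E\|X_k-z\|^2-\mathbb E\|X_{k+1}-z\|^2+p+\kappa.\tag{9}
$$
A convex function with a unique minimizer grows at least linearly. By (9), the time averages of the laws of $X_k$ therefore have bounded first moments. Any limit point is a stationary law with finite mean. It is unique because $Q$ has a positive density.

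### Proof of Theorem 1

Fix a scale $k$. Call $x$ *bad* if a round started at $x$ fails with probability greater than $\Lambda^{-23}$. By Theorem 6 in Appendix B, if $x$ is not bad, then $\|Q^n(x,\cdot)-\pi\|_{\rm TV}\le K/\Lambda\le\delta$ for all $n\ge\Lambda^4r$. A stop at scale $k$ has $\tau\ge\Lambda^4r$. It thus suffices to bound the probability of stopping at a bad point.

Let the rounds at scale $k$ continue indefinitely, and let $x_i$ be the state after round $i$. By the Markov property,
$$
\Lambda^{-23}\sum_{i\ge1}\mathbb P(\text{rounds }1,\ldots,i\text{ pass and }x_i\text{ is bad})\le\sum_{i\ge1}\mathbb P(\text{the first failure is in round }i+1)\le1.
$$
Since $N$ is uniform and independent of the rounds, the probability of stopping at a bad point at scale $k$ is at most $1/(2k^2\Lambda)$. The sum over $k$ is at most $\delta$. ∎

### Proof of Theorems 2 and 4

Assume $s=n_{\rm mix}<\infty$. Put $\epsilon=(\delta/(ps))^{K_1}$ and $g=4s\lceil\log(1/\epsilon)\rceil$. Let $T=p^{1/4}g$ in general, and $T=\min(p^{1/4}g,\,T_H+g)$ for quadratic loss. We show that $\tau\le\Lambda^{143}T\log^4(2T)$ with probability at least $1-\delta$. This implies both theorems.

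Only times up to $n_*=\lceil\Lambda^{150}T^2\rceil$ matter. Call a quantity *negligible* if its size is at most $K(pn_*)^K\epsilon^{1/4}$. Since $n_*$ is at most a fixed power of $K_1ps/\delta$, a large $K_1$ makes every negligible quantity below at most $n_*^{-2}$.

*Decorrelation.* Let $\mu_i$ be the law of $X_i$, so that $\|\mu_i-\mu_s\|_{\rm TV}\le2\epsilon$ for $i\ge s$. For $|\psi|\le1$, (5) and (7) give
$$
\operatorname{Var}_{\mu_s}(Q^{4s}\psi)\le s\int\|\nabla Q^{4s}\psi\|^2d\mu_s\le\tfrac14\operatorname{Var}_{\mu_{5s}}\psi\le\tfrac14\operatorname{Var}_{\mu_s}\psi+2\epsilon.
$$
Iterating, $\operatorname{Var}_{\mu_i}(Q^g\psi)\le K\epsilon$ for $i\ge s$.

Let $\xi$ depend on the path up to a time $i\ge s$, and $\xi'$ on the path from time $i+g$ onward. If both are bounded by one, then $|\operatorname{Cov}(\xi,\xi')|\le K\sqrt\epsilon$. The covariance inequality of Davydov (1968) then gives, for unbounded variables,
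$$
|\operatorname{Cov}(\xi,\xi')|\le K\epsilon^{1/4}\|\xi\|_{L^4}\|\xi'\|_{L^4}.\tag{10}
$$

*Moments.* Translate so that $\mathbb EX_s=0$, and let $s\le i,j\le n_*$. The median of $\|X_i\|$ is at most $2\sqrt{ps}$, so concentration gives $\|X_i\|_{L^8}\le K\sqrt{pn_*}$. Comparison with $\mu_s$ shows that $\mathbb EX_i$ is negligible and that $\mathbb E(u^\top X_i)^2\le2s$ for unit vectors $u$. By (10), $\mathbb E(u^\top X_i)(u^\top X_j)$ is negligible when $|i-j|\ge g$.

We note that $s\ge p$. Indeed, $\log\det DF\ge-2\kappa$. By the entropy power inequality, the entropy powers $N_i$ of $X_i$ satisfy $N_1=1$ and $N_i\ge e^{-4\kappa/p}N_{i-1}+1$. If $s<p$, this gives $N_{4s}\ge3s$, which contradicts $N_{4s}\le p^{-1}\operatorname{tr}\operatorname{Cov}X_{4s}\le2s$.

*One check.* Consider a check with $w\ge g$ that lies within $[s,n_*]$, and put $\Gamma_j=\mathbb EA_jA_j^\top$. The moment bounds give $\Gamma_j\preceq(Kgs/w)I$.

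For quadratic loss, consider an eigendirection of $\gamma H$ with eigenvalue $\lambda$. The coefficients of the noise variables in $M_k$ are nonnegative, are each at most $1/(\lambda w)$, and sum to at most $1/\lambda$. Hence $\operatorname{Cov}A_j\preceq4(\gamma H)^{-2}/w$.

In both cases $\|\Gamma_j\|_F\le KT^2/w$. Different blocks are at least $w$ apart, so (10), applied to products of coordinates, gives
$$
\mathbb E(A_i^\top A_j)^2\le\operatorname{tr}(\Gamma_i\Gamma_j)+n_*^{-2}\le KT^4/w^2\qquad(i\ne j).
$$
By Markov's inequality, the check fails with probability at most $K(bT/w)^4+8s/w$.

*Stopping.* The times of the checks are independent of the chain. Take the first scale $k$ at which $w\ge\Lambda^{58}k^2T$. By a union bound, all its checks pass with probability at least $1-K\Lambda^{-2}\ge1-\delta$. Here $k\le K\log(2T)$, and $w\le4\Lambda^{80}k^2T$ because $p\le T$. This scale ends by iteration $Kk^2\Lambda^{62}w\le\Lambda^{143}T\log^4(2T)\le n_*$. ∎

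### Proof of Theorems 3 and 5

Theorem 3 is the case $a(n)=n-1$. Take $\theta_\star=0$ and $G=\gamma H=\operatorname{diag}(\lambda_i)$. Put
$$
T=T_H,\qquad N=\lfloor T/400\rfloor,\qquad c=\textstyle\sum_i\lambda_i^{-3}.
$$
Let $v$ be the unit vector with coordinates $\pm(\lambda_i^{-3}/c)^{1/2}$, with independent uniform signs. Define
$$
z=G^{1/2}v,\qquad G_v=G-zz^\top,\qquad\beta=v^\top G^{-1}v=T^4/c.
$$
Then $0\preceq G_v\preceq G$, and $G_v$ is singular. Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of $X_1,\ldots,X_N$ under $G$ and $G_v$.

*A valid diagnostic rarely stops under $\mathbb P_v$.* For $0<\epsilon<1$, the matrix $G_v+\epsilon zz^\top$ defines a loss in $\mathcal F_L$. As $\epsilon\to0$, its stationary variance in some direction diverges. Its $n$-step kernels, for $n\le N$, have covariance at most $NI$. Their distance from stationarity therefore tends to one, uniformly in the starting point. Validity gives $\mathbb P(\tau\le N)\le\delta$ for small $\epsilon$. The law of the first $N$ steps converges to $\mathbb P_v$ in total variation, so $\mathbb P_v(\tau\le N)\le\delta$.

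For the remark on excess loss, add the term $\epsilon^{1/3}u^\top x$, with $u$ a unit vector in $\ker G_v$. The limit is still $\mathbb P_v$, and the minimum of the loss tends to $-\infty$.

*The extra drift.* Under $\mathbb P_v$,
$$
\xi_n:=X_n-(I-G)X_{a(n)}=Z_n+zy_n,\qquad y_n=z^\top X_{a(n)}.
$$
For $x\in[0,1]$ we have $\sum_{j<N}(1-x)^{2j}\le2/(x+1/T)$. By the Sherman–Morrison formula and $1/T\le\min_i\lambda_i$,
$$
\mathbb E_vy_n^2\le2z^\top(G_v+I/T)^{-1}z\le\frac{2T}{v^\top(G+I/T)^{-1}v}\le\frac{4T}\beta.
$$
Put $B=40NT/\beta$ and $\tilde y_n=y_n\mathbf 1\{\sum_{j\le n}y_j^2\le B\}$, which is predictable. Let $\tilde{\mathbb P}_v$ be the law of the process with extra drift $z\tilde y_n$. Markov's inequality gives $\|\tilde{\mathbb P}_v-\mathbb P_v\|_{\rm TV}\le0.1$.

*The second moment.* The likelihood ratio of $\tilde{\mathbb P}_v$ with respect to $\mathbb P_0$ is
$$
\mathcal L_v=\exp\sum_{n\le N}\big(\tilde y_nz^\top\xi_n-\tfrac12\tilde y_n^2\|z\|^2\big).
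$$
The product $\mathcal L_v\mathcal L_{v'}$ equals the likelihood ratio for the sum of the two drifts, multiplied by $\exp(z^\top z'\sum_n\tilde y_n\tilde y_n')$. Since $|\sum_n\tilde y_n\tilde y'_n|\le B$,
$$
\mathbb E_0\mathcal L_v\mathcal L_{v'}\le e^{|U|},\qquad U=B\,v^\top Gv'.
$$
For independent $v,v'$, the variable $U$ is a Rademacher sum with standard deviation $BT^2/c=40N/T\le0.1$. Using $e^{|x|}\le1+|x|+2(\cosh x-1)$, we get
$$
\chi^2\big(\mathbb E\tilde{\mathbb P}_v\,\|\,\mathbb P_0\big)\le0.1+2(e^{0.005}-1)<0.12.
$$
The mixture is thus within $0.18$ of $\mathbb P_0$ in total variation. Hence $\mathbb P_0(\tau\le N)\le\delta+0.1+0.18<1/2$. ∎

## B Analysis of the block check

Fix $w\ge\Lambda^{80}p$, and put $\eta=\Lambda^{-20}$ and $\zeta=\eta\sqrt w$. Let $q(x)$ be the probability that a check started from $X_0=x$ fails. The check ignores the path before time $w$, so $q$ is $1/(2\sqrt w)$-Lipschitz by (6). Define
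$$
\bar M=\frac1b\sum_{j=1}^bM_{2j},\qquad m(x)=\mathbb E_x\bar M.
$$
We establish six lemmas and then prove Theorem 6.

### B.1 Passing checks imply a weak response

**Lemma 1.** *The Jacobian of $m$ satisfies $\|Dm(x)\|_{\rm op}\le K\{q(x)+b^{-1/2}\}^{1/16}$.*

*Proof.* Fix a unit vector $u$ and let $s_j=(4j-2)w$. Given $X_{s_j}=y$, the variable $\Phi=u^\top M_{2j}$ is a $\sqrt{2w}$-Lipschitz function of $g_j=(Z_{s_j+1},\ldots,Z_{4jw})$. Its law is continuous and does not depend on $j$. Put
$$
\varphi(y)=\mathbb E(\Phi\mid y),\qquad \alpha(y)=w^{-1/2}\,\mathbb E\big(|\Phi-\operatorname{med}(\Phi\mid y)|\ \big|\ y\big).
$$
By Cauchy–Schwarz between the first and third moments about the median, $\operatorname{Var}(\Phi\mid y)\le Kw\,\alpha(y)^{1/2}$. The averaging window begins $w$ steps after $s_j$, so (7) gives $\|\nabla\varphi\|\le K\alpha^{1/4}$. Since $u^\top m=b^{-1}\sum_jQ^{s_j}\varphi$, (5) and Jensen's inequality yield
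$$
\|\nabla(u^\top m)(x)\|\le K\bar\alpha^{1/4},\qquad\bar\alpha=\frac1b\sum_j\mathbb E_x\alpha(X_{s_j}).\tag{11}
$$

Talagrand (1996) shows that $W_2^2(\omega,\mathcal N)\le2\,\mathrm{KL}(\omega\|\mathcal N)$ for a standard Gaussian law $\mathcal N$. Apply this to the laws of $g_j$ conditioned on $\Phi$ lying above and below its median. They can be coupled with mean squared distance at most $8\log2<6$. Swap the two members of the coupled pair with probability $1/2$. The result is an exchangeable pair of standard Gaussian vectors that lie on opposite sides of the median.

Use this coupling to attach a partner $g_j'$ to each actual $g_j$. The chain itself always continues with $g_j$. Let $A_j'$ and $X'_{4jw}$ be the values obtained from $X_{s_j}$ with $g_j'$. Let $\Delta_j=\pm(A_j-A_j')$, with the sign chosen so that $u^\top\Delta_j\ge0$. Conditionally on the path up to $s_j$ and on earlier partners,
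$$
\mathbb E\,u^\top\Delta_j=2\sqrt w\,\alpha(X_{s_j}),\qquad\mathbb E\|\Delta_j\|^2\le12w,\qquad\mathbb E\|X_{4jw}-X'_{4jw}\|^2\le12w.\tag{12}
$$

Let $i<j$. By exchangeability in block $j$, the pair $(A_i,A_j')$ has the law of $(A_i,A_j)$, and $(A_i',A_j')$ has the law of $(A_i',A_j)$. Had the chain continued from $X'_{4iw}$, the pair $(A_i',A_j)$ would have the law of $(A_i,A_j)$. At least $(j-i)w$ steps separate time $4iw$ from block $j$. By (6) and (12), these last two laws therefore differ by at most $2/\sqrt{j-i}$ in total variation.

It follows that all four inner products are at most $w/b$ in absolute value, except with probability $4q(x)+4/\sqrt{j-i}$. When they are, $|\Delta_i^\top\Delta_j|\le4w/b$. Also $\mathbb E\|\Delta_i\|^2\|\Delta_j\|^2\le(12w)^2$ by (12). Thus
$$
\mathbb E|\Delta_i^\top\Delta_j|\le4w/b+24w\{q(x)+(j-i)^{-1/2}\}^{1/2}.
$$
Summing over $i$ and $j$,
$$
(2\sqrt w\,b\bar\alpha)^2\le\mathbb E\Big\|\sum_j\Delta_j\Big\|^2\le Kb^2w\{q(x)+b^{-1/2}\}^{1/2}.
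$$
Substituting in (11) proves the lemma. ∎

### B.2 Conditioning on the noise in wide directions

**Lemma 2.** *Let $U$ be a random vector with $C_P(U)\le C$, where $C>0$. Let $\Pi$ be an orthogonal projection with $\Pi\operatorname{Cov}(U)\Pi\preceq cI$, and let $Z\sim\mathcal N(0,\Pi)$ be independent of $U$. Then $C_P(U+Z)\le C+(4c+5)/C$.*

*Proof.* Normalize $\varphi$ so that $\mathbb E\|\nabla\varphi\|^2=1$, where all functions are evaluated at $U+Z$. Put $\beta=\Pi\,\mathbb E\nabla\varphi$ and $\alpha=\mathbb E_U\|\mathbb E_Z\nabla\varphi\|^2$. By Jensen's inequality, $\mathbb E_Z\|\mathbb E_U\nabla\varphi-\mathbb E\nabla\varphi\|^2\le1-\alpha$.

Decompose the variance in both orders, and apply the Poincaré inequalities of $U$ and $Z$:
$$
\operatorname{Var}\varphi\le C+\mathbb E_Z\|\Pi\,\mathbb E_U\nabla\varphi\|^2\le C+\|\beta\|^2+1-\alpha,\qquad\operatorname{Var}\varphi\le C\alpha+1.
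$$
Adding $C$ times the first inequality to the second eliminates $\alpha$. With $C'=C+1/C$, we obtain
$$
\operatorname{Var}\varphi\le C'+\|\beta\|^2.\tag{13}
$$
The function $\varphi(x)-\beta^\top x$ has mean squared gradient $1-\|\beta\|^2$, and its projected mean gradient is zero. Applying (13) to it gives
$$
\sqrt{\operatorname{Var}\varphi}\le\sqrt{C'}\,(1-\|\beta\|^2/2)+\|\beta\|\sqrt{c+1}.
$$
If $\|\beta\|^2\ge4(c+1)/C'$, the right side is at most $\sqrt{C'}$. Otherwise (13) gives the claim. ∎

Let $d(\nu)$ be the $W_2$ distance from $\nu$ to the set of laws with covariance at most $rI$. The function $d$ is 1-Lipschitz in $W_2$.

**Lemma 3.** *Let $C_P(\nu)\le C$, with $C\ge r$. There is a random law $\nu'$ such that $\mathbb E\nu'=\nu Q^{2r}$, $C_P(\nu')^2\le C^2+66r^2$ almost surely, and*
$$
\mathbb EW_2^2(\nu',\nu Q^{2r})\le\frac Kr\sum_{i=1}^{2r}d(\nu Q^i)^2.
$$

*Proof.* Set $\omega_0=\nu$. Given $\omega_{i-1}$, let $U=F(X)$ with $X\sim\omega_{i-1}$. Let $\Pi$ project onto the eigenspaces of $\operatorname{Cov}U$ with eigenvalues at most $4r$, and let $k_i$ be the rank of $I-\Pi$. Draw a fresh standard Gaussian vector $z_i$. Holding it fixed, let $\omega_i$ be the law of
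$$
U+\Pi Z+(I-\Pi)z_i,\qquad Z\sim\mathcal N(0,I).
$$
Averaging over $z_i$ gives $\omega_{i-1}Q$. Hence $\nu'=\omega_{2r}$ has mean $\nu Q^{2r}$.

By Lemma 2, each step replaces a bound $C\ge r$ on the Poincaré constant by $C+(16r+5)/C$. This increases its square by at most $33r$.

Write $E_i=W_2^2(\omega_i,\nu Q^i)$. Extend an optimal coupling of $\omega_{i-1}$ and $\nu Q^{i-1}$ by using the same $Z$ in both. This gives $\mathbb E(E_i\mid\omega_{i-1})\le E_{i-1}+2k_i$.

The law $\omega_{i-1}Q$ has standard deviation above $2\sqrt r$ in $k_i$ orthogonal directions. Any law with covariance at most $rI$ has standard deviation at most $\sqrt r$ in each of them. Therefore
$$
rk_i\le d(\omega_{i-1}Q)^2\le2d(\nu Q^i)^2+2E_{i-1}.
$$
Thus $\mathbb EE_i\le(1+4/r)\mathbb EE_{i-1}+(4/r)d(\nu Q^i)^2$. Iterating $2r$ times from $E_0=0$ proves the claim. ∎

### B.3 Decay of the speed

We measure the motion of a law through the diffusion $dY_t=-\nabla V(Y_t)\,dt+dB_t$, with semigroup $P_t$. Let $Y_0\sim\nu$ have finite second moment, and put
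$$
\rho_t=\nu P_t,\qquad v_t=-\nabla V-\tfrac12\nabla\log\rho_t,\qquad S(t)=\|v_t\|_{L^2(\rho_t)},\qquad D(\nu)=W_2(\nu,\nu P_r).
$$
As for $Q$, the semigroup does not increase $W_2$, and $C_P(\rho_t)\le C_P(\nu)+t$. In particular, $D$ is 2-Lipschitz in $W_2$. We use three standard facts.

*Gradient flow* (Ambrosio et al., 2008, Chapters 8 and 11). The curve $\rho_t$ solves the continuity equation with velocity $v_t$. The $W_2$ length of any such solution is at most the time integral of the $L^2$ norm of its velocity. The speed $S$ is finite and nonincreasing for $t>0$. For $\mathcal E(\rho)=\int V\,d\rho+\frac12\int\rho\log\rho$,
$$
\tfrac d{dt}\mathcal E(\rho_t)=-S(t)^2,\qquad\tfrac12\tfrac d{dt}W_2^2(\rho_t,\omega)\le\mathcal E(\omega)-\mathcal E(\rho_t).
$$
For $s\le t\le r$ we have $\mathcal E(\rho_r)-\mathcal E(\rho_s)\le-(t-s)S(t)^2$. Taking $\omega=\rho_r$ and integrating over $s\in[0,t]$ gives
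$$
W_2^2(\rho_t,\rho_r)+t^2S(t)^2\le D(\nu)^2\qquad(0<t\le r).\tag{14}
$$

*Dissipation* (Bakry et al., 2014, Chapter 5). For convex $V$, the Bakry–Émery computation for the Fisher information gives
$$
\int_s^t\mathbb E\|Dv_u(Y_u)\|_F^2\,du\le S(s)^2-S(t)^2\qquad(0<s<t).\tag{15}
$$

*Time reversal* (Haussmann and Pardoux, 1986). On $[s,t]$ with $s>0$, the reversed process is a diffusion with drift $\nabla V+\nabla\log\rho_u$ and unit noise. Averaging the forward and backward equations, as in Lyons and Zheng (1988), gives
$$
Y_t-Y_s=\int_s^tv_u(Y_u)\,du+G_{s,t}.\tag{16}
$$
Here $G_{s,t}$ is the average of two $\mathcal N(0,(t-s)I)$ vectors. It is therefore centered, with covariance at most $(t-s)I$.

Couple the chain to the diffusion by setting $X_0=Y_0$ and $X_t=X_k-(t-k)\nabla V(X_k)+B_t-B_k$ for $t\in[k,k+1]$.

**Lemma 4.** *We have $\mathbb E\|X_t-Y_t\|^2\le\kappa\sum_{0\le k<t}(1+\mathbb E\|\nabla V(X_k)\|^2)$.*

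*Proof.* For $t\in(k,k+1)$, convexity at $Y_t$ and at $X_k$ gives
$$
\tfrac12\tfrac d{dt}\|X_t-Y_t\|^2=(X_t-Y_t)^\top\{\nabla V(Y_t)-\nabla V(X_k)\}\le V(X_t)-V(X_k)-\nabla V(X_k)^\top(X_t-X_k).
$$
Since $\operatorname{tr}\nabla^2V\le\kappa$, the right side has expectation at most $\frac\kappa2(1+\mathbb E\|\nabla V(X_k)\|^2)$. ∎

Call a law $\nu$ *quiet* if the chain started from it satisfies
$$
\sum_{i<3r}\mathbb Eq(X_i)\le\eta r\qquad\text{and}\qquad\kappa\sum_{i<3r}\big(1+\mathbb E\|\nabla V(X_i)\|^2\big)\le\zeta^2.\tag{17}
$$
Both left sides are linear in $\nu$.

**Lemma 5.** *If $\nu$ is quiet and $C_P(\nu)\le9\Lambda r$, then the random law of Lemma 3 satisfies*
$$
\mathbb ED(\nu')\le\Big(1-\frac1{50\Lambda}\Big)D(\nu)+K\zeta.
$$

*Proof.* Write $D=D(\nu)$. Up to time $3r$, Lemma 4 gives $\|X_t-Y_t\|_{L^2}\le\zeta$, and the laws $\nu Q^i$ and $\rho_t$ have Poincaré constant at most $10\Lambda r$.

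Let $\bar M^{(j)}$ be the average $\bar M$ for a check started at time $j$. For integers $1\le i\le2r$ and $i\le j<i+h$, averaging (16) gives
$$
\bar M^{(j)}-X_i=G+U,\qquad\mathbb EG=0,\quad\operatorname{Cov}G\preceq2hI,\quad\|U\|_{L^2}\le2hS(i)+2\zeta.\tag{18}
$$

*Step 1: the conditioning costs little.* By (17), for each such $i$ we can choose $j$ with $\mathbb Eq(X_j)\le\eta r/h=\Lambda^{-16}$. Condition on $X_j$, then apply the Poincaré inequality and Lemma 1. For every unit vector $u$,
$$
\operatorname{Var}(u^\top\bar M^{(j)})\le h+10\Lambda r\,\mathbb E\|Dm(X_j)\|_{\rm op}^2\le h+Kr/\Lambda\le r/4.
$$
Thus $\operatorname{Cov}(\bar M^{(j)}-G)\preceq rI$. By (18) and (14),
$$
d(\nu Q^i)\le2hD/\min(i,r)+2\zeta.
$$
We use this for $i\ge h$. For $i<h$, (14) gives $W_2(\nu Q^i,\nu Q^h)\le2D+2\zeta$, and so $d(\nu Q^i)\le4D+4\zeta$. Hence $\sum_{i\le2r}d(\nu Q^i)^2\le K(hD^2+r\zeta^2)$. Lemma 3 now yields
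$$
\mathbb EW_2(\nu',\nu Q^{2r})\le K(\Lambda^{-2}D+\zeta).\tag{19}
$$

*Step 2: the mean moves slowly.* For $k=\lfloor t\rfloor$,
$$
\|Y_t-X_k\|_{L^2}\le\zeta+\|\nabla V(X_k)\|_{L^2}+\sqrt p.
$$
The average of the right side over $t\in[r,2r]$ is at most $3\zeta$, by (17), $\kappa r\ge1$ and $p\le\zeta^2$. Since $q$ is $1/(2\sqrt w)$-Lipschitz, the average of $\mathbb Eq(Y_t)$ is at most $3\eta$. The continuity equation, Lemma 1 and Jensen's inequality give
$$
\|\mathbb Em(Y_{2r})-\mathbb Em(Y_r)\|\le S(r)\int_r^{2r}\big(\mathbb E\|Dm(Y_t)\|_{\rm op}^2\big)^{1/2}dt\le KrS(r)/\Lambda.
$$
Now take $j=i\in\{r,2r\}$ in (18). Since $m$ is 1-Lipschitz, $\|\mathbb Em(Y_i)-\mathbb EY_i\|\le2hS(r)+4\zeta$. Consequently,
$$
\|\mathbb EY_{2r}-\mathbb EY_r\|\le\tfrac12rS(r)+8\zeta.\tag{20}
$$

*Step 3: the remaining motion dissipates.* Put $x=rS(r)$ and $y=rS(2r)$. Applying (14) to $\nu$ and to $\rho_r$ gives $x\le D$ and $y\le W_2(\rho_r,\rho_{2r})$.

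A squared $W_2$ distance is the squared distance between the means plus the squared distance between the centered laws. The centered laws move with velocity $v_t-\mathbb Ev_t(Y_t)$. Hence
$$
y^2\le\|\mathbb EY_{2r}-\mathbb EY_r\|^2+r\int_r^{2r}\mathbb E\|v_t(Y_t)-\mathbb Ev_t(Y_t)\|^2dt\le\tfrac12x^2+128\zeta^2+10\Lambda(x^2-y^2).
$$
The last step uses (20), the Poincaré inequality for each coordinate of $v_t$, and (15). Rearranging,
$$
D(\rho_{2r})\le y\le\Big(1-\frac1{44\Lambda}\Big)D+\zeta.
$$
Finally, $D(\nu')\le D(\rho_{2r})+2\zeta+2W_2(\nu',\nu Q^{2r})$, and (19) completes the proof. ∎

### B.4 From a small speed to stationarity

**Lemma 6.** *If $C_P(\nu)\le C$ and $W_2(\nu,\nu Q^k)\le\epsilon$, then $\|\nu Q^k-\pi\|_{\rm TV}\le3(\sqrt C+\epsilon)/\sqrt k$.*

*Proof.* Let $(X,X')$ be a $W_1$-optimal coupling of $\nu$ and $\pi$. Let $\varphi$ be 1-Lipschitz with $\pi\varphi-\nu\varphi=W_1(\nu,\pi)$. Put $\psi=Q^k\varphi$ and $s(x)^2=\operatorname{Var}_{Q^k(x,\cdot)}\varphi$. Then
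$$
\mathbb Es(X)\le(\operatorname{Var}_{\nu Q^k}\varphi)^{1/2}\le\sqrt C+\epsilon.
$$
Along the segment from $x$ to $x'$, use (6) up to distance $\sqrt k$, and the 1-Lipschitz property of $\psi$ beyond it. This gives
$$
\psi(x')-\psi(x)\le2s(x)+\|x'-x\|-\min(\|x'-x\|,\sqrt k).
$$
On the other hand, $\pi\psi-\nu\psi=\pi\varphi-\nu Q^k\varphi\ge W_1(\nu,\pi)-\epsilon$. Taking expectations, we find $\mathbb E\min(\|X'-X\|,\sqrt k)\le3(\sqrt C+\epsilon)$. The first bound in (6) and $\pi Q^k=\pi$ finish the proof. ∎

**Theorem 6.** *If $R^{-1}\sum_{i<R}Q^iq(x)\le\Lambda^{-23}$, then $\|Q^n(x,\cdot)-\pi\|_{\rm TV}\le K/\Lambda$ for all $n\ge\Lambda^4r$.*

The left side of the hypothesis is the failure probability of a round started at $x$.

*Proof.* Let $\mu_i=Q^i(x,\cdot)$, and note that $R=12\Lambda^{38}w$.

*Step 1: crude bounds.* Some $i_0<r/4$ has $Q^{i_0}q(x)<1/2$. By the second condition in (3), the median of $\|X_{i_0+2w}-X_{i_0+w}\|$ is at most $\sqrt{pw}$. By concentration, its $L^2$ norm is at most $K\sqrt{pr}$. Since $Q$ does not increase $W_2$, we get $W_2(\mu_i,\mu_{i+w})\le K\sqrt{pr}$ for all $i\ge r/2$. Hence, for multiples $i,j$ of $w$ in $[r/2,R]$,
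$$
W_2(\mu_i,\mu_j)\le K\Lambda^{38}\sqrt{pr}.\tag{21}
$$
Take $z=\mathbb EX_R$. Then $V(z)\le V_R$ and $\mathbb E\|X_{r/2}-z\|^2\le K\Lambda^{76}pr$. Summing (9) over $r/2\le k<r$ produces an index $k\le r$ with $V_k-V_R\le K\Lambda^{76}p$. By (8) and $p\le\Lambda^{-80}w$,
$$
\sum_{r\le i<R}\mathbb E\|\nabla V(X_i)\|^2\le K\Lambda^{76}p+\kappa R\le R.\tag{22}
$$
Lemma 4, (21) and (22) give $D(\mu_r)\le K\Lambda^{38}\sqrt{pr}$.

*Step 2: iteration.* Start from $\nu_0=\mu_r$, which has $C_P(\nu_0)\le r$. Apply Lemma 3 repeatedly to obtain $\nu_1,\ldots,\nu_J$, where $J=\Lambda^2$. Then
$$
\mathbb E\nu_j=\mu_{r+2rj},\qquad C_P(\nu_j)\le r\sqrt{1+66J}\le9\Lambda r.
$$
The windows $[r+2rj,\,4r+2rj)$ lie in $[r,R)$ and cover each time at most twice. Let $\mathcal G$ be the event that $\nu_0,\ldots,\nu_J$ are all quiet. By linearity in (17), Markov's inequality, the hypothesis and (22),
$$
\mathbb P(\mathcal G^c)\le\frac{2R\Lambda^{-23}}{\eta r}+\frac{4\kappa R}{\eta^2w}=\frac6\Lambda+\frac{48}{\Lambda^2}.
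$$
Let $D_j=\mathbb E[D(\nu_j)\,\mathbf 1\{\nu_0,\ldots,\nu_j\text{ are quiet}\}]$. Lemma 5 gives $D_{j+1}\le(1-1/(50\Lambda))D_j+K\zeta$. Since $\Lambda\ge K_0\log(2p)$,
$$
D_J\le Ke^{-\Lambda/50}\Lambda^{38}\sqrt{pr}+K\Lambda\zeta\le K\Lambda^{-19}\sqrt r.
$$

*Step 3: conclusion.* On $\mathcal G$, Lemma 4 gives $W_2(\nu_J,\nu_JQ^r)\le D(\nu_J)+\zeta$. With $k=\Lambda^3r$, it follows that $W_2(\nu_J,\nu_JQ^k)\le\Lambda^3\{D(\nu_J)+\zeta\}$. By Lemma 6 and the convexity of total variation,
$$
\|\mu_{r+2rJ+k}-\pi\|_{\rm TV}\le\mathbb P(\mathcal G^c)+\frac9\Lambda+\frac{3\Lambda^{3/2}(D_J+\zeta)}{\sqrt r}\le\frac K\Lambda.
$$
Finally, $r+2rJ+k\le\Lambda^4r$, and the distance to $\pi$ is nonincreasing in time. ∎
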